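# HAZARD RATE ESTIMATION WITH CENSORING INDICATORS MISSING NOT AT RANDOM: ROUGH CENSORING AS AN INSTRUMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric estimation of a conditional hazard rate when the probability of recording a censoring indicator depends on its value in an unknown way. We show that the missing at random (MAR) assumption can be dropped, and tested, when the hazard of interest and one function describing the mechanism are smoother than the censoring hazard. No auxiliary variable, validation sample, copula or parametric form is used. The hazard is identified exactly on the singular support of the censoring hazard. We determine the anisotropic minimax rate for the Mean Integrated Squared Error (MISE) and attain it with a minimum contrast estimator. The rate improves as censoring becomes rougher, and it can equal the rate available when no indicator is missing.

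**Keywords:** Missing not at random - conditional hazard rate - identifiability - contrast estimators - minimax rates.

## 1. Introduction

We are interested in a lifetime $T$, right-censored by a time $C$ which is independent of $T$ given a real covariate $X$. Set $Y=T\wedge C$ and $\delta=\mathbf 1(T\le C)$. The indicator $\delta$ is recorded only when a binary variable $\xi$ equals one, so the data are $n$ independent copies of $(X,Y,\xi,\xi\delta)$. We write $\lambda(x,y)$ and $\mu(x,y)$ for the conditional hazard rates of $T$ and $C$, and
$$\pi_d(x,y)=\mathbb P(\xi=1\mid X=x,Y=y,\delta=d),\qquad d=0,1.$$
Three mechanisms will be discussed:

- MAR, where $\pi_0=\pi_1$.
- Model I, where $\pi_0$ is an unknown smooth function and $\pi_1$ is arbitrary, possibly zero.
- Model II, where $\pi_1/\pi_0$ is an unknown smooth function, while $\pi_0$ and $\pi_1$ need not be continuous. It contains MAR.

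Most nonparametric work assumes MAR. This is the case for the efficient survival estimator of van der Laan and McKeague (1998), and for the kernel methods of Subramanian (2006) and Wang and Shen (2008). Our starting point is Brunel, Comte and Guilloux (2013), who estimate $\lambda$ by a penalized contrast after imputing the missing indicators. They bound the MISE by a multiple of
$$n^{-2\bar\alpha/(2\bar\alpha+2)}+n^{-2\bar\beta/(2\bar\beta+2)},\tag{1}$$
where $\bar\alpha$ and $\bar\beta$ are the harmonic mean regularities of $\lambda$ and of $\lambda/(\lambda+\mu)$. The first term is the optimal rate with complete indicators (Comte *et al.*, 2011). The second one dominates when censoring is rougher than the hazard of interest.

In an unrestricted model, MAR cannot be checked, since the observed law always has a MAR explanation (Molenberghs *et al.*, 2008). Existing ways of avoiding it rely on outside structure. Escobar-Bach and Goudet (2020) assume a known copula between $\delta$ and $\xi$. Flehinger *et al.* (1998) use a second-stage diagnosis, and Miao *et al.* (2015) use a shadow variable. Closest to us, Craiu and Reiser (2006) study identifiability without a second stage in a finite dimensional model with piecewise constant hazards.

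Our aim is to show that, in the regime where (1) deteriorates, MAR is generically unnecessary. The all-cause hazard is an affine function of another observable function, with smooth coefficients, and the intercept is $\lambda$. The small-scale oscillations of the censoring hazard reveal the slope, and hence the intercept. We obtain from this a necessary and sufficient condition for identification, a consistent estimator whenever it holds, and the minimax rate.

Differences of regularity have been used to identify regression slopes under spatial confounding; see Guan *et al.* (2023) and Datta and Stein (2025). Huang (2026) gives minimax rates for a scalar slope by hiding a change of slope in the low frequencies of the confounder, a device that also appears in our lower bound. In our problem the slope is a function, and the regressor is an unknown intensity whose useful oscillations may lie below the noise level.

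The plan is as follows. Section 2 constructs the estimator. Section 3 states the results and their limits. Section 4 contains the proofs.

## 2. Definition of the conditional hazard rate estimator

**2.1. Assumptions and basic identity.** The covariate takes values in $[0,1]$ and has density $f_X$. We work on $A=[0,1]^2$, with Lebesgue scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $s=\lambda+\mu$ and $r(x,y)=\exp(-\int_0^ys(x,u)du)$. Recorded failures, recorded censorings and unlabelled observations have sub-densities
$$f_Xr\,\pi_1\lambda,\qquad f_Xr\,\pi_0\mu,\qquad f_Xr\,(s-\pi_1\lambda-\pi_0\mu).\tag{2}$$
The observed law therefore determines $s$, $\pi_1\lambda$ and $\pi_0\mu$. Define
$$\text{Model I: } b=\pi_0\mu,\quad v=\frac1{\pi_0};\qquad\quad \text{Model II: } b=\frac{\pi_0\mu}{\pi_1\lambda},\quad v=\lambda\frac{\pi_1}{\pi_0}.$$
In both cases $b=\mu/v$ is determined by the observed law, and
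$$s=\lambda+v\,b.\tag{3}$$

For $a=N+\theta$ with $N\in\mathbb N$ and $\theta\in(0,1]$, let $\|f\|_{(a)}$ be the sum of the supremum norms of $f,\dots,f^{(N)}$ and of the $\theta$-Hölder constant of $f^{(N)}$. For $\alpha=(\alpha_1,\alpha_2)$, the space $\mathcal H^\alpha$ has norm $\sup_{x,y}\max(\|f(\cdot,y)\|_{(\alpha_1)},\|f(x,\cdot)\|_{(\alpha_2)})$. Its ball of radius $L$ is $\mathcal H^\alpha(L)$, and $2/\bar\alpha=1/\alpha_1+1/\alpha_2$. We write $d_N(f,I)$ for the uniform distance on an interval $I$ between $f$ and the polynomials of degree at most $N$. All regularities lie in $[1/q,q]$ for a given integer $q$.

- **(A1)** On $A$, the functions $f_X,\lambda,\mu,v$ take values in $[1/L,L]$. In Model II, $\pi_0,\pi_1\ge1/L$.
- **(A2)** $\lambda\in\mathcal H^\alpha(L)$, $\mu\in\mathcal H^\beta(L)$ and $v\in\mathcal H^\gamma(L)$, where $\beta_1\le\alpha_1\le\gamma_1$ and $\beta_2<\alpha_2\le\gamma_2$.

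In Model II the main case is $\gamma=\alpha$, where the condition on $v$ amounts to $\pi_1/\pi_0\in\mathcal H^\alpha$. This is the Hölder version of the setting of (1), with "$\pi_1/\pi_0=1$" replaced by "$\pi_1/\pi_0$ is smooth".

The next assumption is used only to compute rates.

- **(A3)** $\beta_2$ is not an integer, and $d_{\lfloor\beta_2\rfloor}(\mu(x,\cdot),I)\ge c_0|I|^{\beta_2}$ for all $x$ and all intervals $I\subset[0,1]$, where $c_0>0$.

For $\beta_2<1$, it says that $\mu$ oscillates by an amount of order $|I|^{\beta_2}$ on each time interval $I$. We denote by $\mathcal C$ the class defined by (A1)-(A3) in either model.

**2.2. Estimating linear functionals of $s$ and $b$.** Divide the covariate interval into $\lceil n/\log^2n\rceil$ equal strata $G$, and let $R_G(y)=\#\{i:X_i\in G,\ Y_i\ge y\}$. As in McKeague and Utikal (1990), we combine the Nelson-Aalen estimators of the strata. For a bounded function $\phi$, we estimate $\langle\phi,s\rangle$ by
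$$\hat S(\phi)=\sum_G\ \sum_{i:X_i\in G,\,Y_i\le1}\frac1{R_G(Y_i)}\int_G\phi(x,Y_i)\,dx .$$
In Model I, the estimator $\hat B(\phi)$ of $\langle\phi,b\rangle$ is the same sum with the extra factor $\xi_i(1-\delta_i)$.

In Model II, divide $A$ into squares $G$ of side $1/\lceil\sqrt n/\log n\rceil$. Let $N_G^d$ count the observations in $G$ with $\xi_i=1$ and $\delta_i=d$, and set
$$\hat B(\phi)=\sum_G\frac{N^0_G}{N_G^1+1}\int_G\phi .$$
The discretization error is measured by
$$\eta=(\log^2n/n)^{\beta_1\wedge1}\ \text{ in Model I},\qquad \eta=(\log n/\sqrt n)^{\beta_1\wedge\beta_2\wedge1}\ \text{ in Model II}.$$
We split the data into four subsamples of size $\lfloor n/4\rfloor$, which give independent pairs $(\hat S_i,\hat B_i)$, $i=0,\dots,3$.

**2.3. Choice of the contrast.** For $m=(m_1,m_2)\in\mathbb N^2$, consider the $D_m=2^{m_1+m_2}$ dyadic rectangles with sides $2^{-m_1}$ and $2^{-m_2}$. Let $S_m$ be the space of piecewise polynomials of degree at most $q$ in each variable. Let $\Pi_m=\Pi^x_{m_1}\Pi^y_{m_2}$ be the orthogonal projector on the similar space with degree $3q$. For an orthonormal basis $(\varphi_\nu)$ of the latter, put $\Pi_m\hat B=\sum_\nu\hat B(\varphi_\nu)\varphi_\nu$, and likewise for $\hat S$.

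Given integers $k$ and $j<J$, we isolate a band of time frequencies of $b$:
$$g_0=(\Pi^y_J-\Pi^y_j)b,\qquad g=\Pi_k^xg_0,\qquad \hat g=\Pi_{(k,J)}\hat B_1-\Pi_{(k,j)}\hat B_1 .$$
The function $\hat g$ serves as a split-sample instrument, in the sense of Angrist and Krueger (1995). The contrast is
$$\Gamma_n(h)=\hat B_2(\hat g\,h^2)-2\hat S_2(\hat g\,h),\qquad h\in S_m .$$
By (3), its theoretical counterpart is
$$\int (h-v)^2\,g\,b-\int v^2g\,b-2\int g\lambda h .$$
The last integral is small because $\lambda$ is smooth and $g$ oscillates. The weight $gb$ changes sign, but we shall see that it defines a positive quadratic form on $S_m$.

On each rectangle $U$ of $S_m$, let $p$ be the vector of tensor Legendre polynomials supported in $U$, normalized by $D_m\int pp^\top=\mathrm{Id}$. Set
$$\hat\Theta=D_m\hat B_2(\hat g\,pp^\top),\qquad\hat\Xi=D_m\hat S_2(\hat g\,p).$$
If $\hat\Theta$ is positive definite, the minimizer on $U$ is $p^\top\hat\Theta^{-1}\hat\Xi$, and $\hat v$ is its truncation to $[0,L]$. Otherwise $\hat v=0$ on $U$. Finally, for a second index $m'$,
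$$\hat\lambda=\arg\min_{h\in S_{m'}}\big\{\|h\|^2-2\hat S_3(h)+2\hat B_3(\hat v h)\big\}.\tag{4}$$

**2.4. Model selection.** Put $\rho=\beta_2/(\alpha_2-\beta_2)$ and
$$e_1=2+\frac2{\bar\alpha},\qquad e_2=2+\frac2{\bar\gamma}+2\rho,\qquad e_3=1+\frac1{\bar\gamma}+\Big(2+\frac1{\bar\beta}\Big)\rho,\qquad \Delta_n=n^{-1/\max(e_1,e_2,e_3)} .\tag{5}$$
For a target precision $\Delta=2^{-l}$ and an integer $j_0\ge1$, we take
$$m_i=\Big\lceil\frac l{\gamma_i}\Big\rceil,\quad m_i'=\Big\lceil\frac l{\alpha_i}\Big\rceil,\quad j=\Big\lceil\frac l{\alpha_2-\beta_2}\Big\rceil,\quad J=j+j_0,\quad k=\Big\lceil\frac{j\beta_2}{\beta_1}\Big\rceil+j_0 .\tag{6}$$

A data driven choice is possible along nested classes. Let $u\mapsto(\alpha(u),\gamma(u),\beta_1(u))$, $u\in[0,1]$, be a given Lipschitz path of regularities with nondecreasing coordinates and $\alpha(u)\le\gamma(u)$. With $i_*=\lfloor\frac14\log_2n\rfloor$ and $j_*=\lfloor i_*/(2q^2)\rfloor$, we estimate the roughness by
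$$\hat\beta_2=-j_*^{-1}\log_2\|\Pi_{(i_*,i_*)}\hat B_0-\Pi_{(i_*,j_*)}\hat B_0\| .$$
Let $\Delta(u)$ be given by (5) with the regularities at $u$ and with $\hat\beta_2$. On the grid of mesh $1/\lceil\log n\rceil$, retain the points with $0<\hat\beta_2<\alpha_2(u)$ and $\Delta(u)\le\exp(-\sqrt{\log n})$. For each of them, compute $\hat\lambda_u$ from (6) with precision $\Delta(u)$ and $j_0=\lceil\log\log\log n\rceil$. Following Lepski (1991), select among the retained points
$$\hat u=\max\big\{u:\ \|\hat\lambda_u-\hat\lambda_{u'}\|\le2\Delta(u')\log n\ \text{ for all }u'\le u\big\}.$$
The estimator is zero if no point is retained.

## 3. Results

**3.1. Identification.** Let $\Sigma$ be the set of points of $A$ having no neighbourhood on which $\mu$ is of class $\mathcal H^\alpha$. Since $b=\mu/v$ has the same singular support, $\Sigma$ is determined by the observed law.

**Theorem 1.** *In either model, consider all parameters such that (A1) holds for some $L$, $\lambda,v\in\mathcal H^\alpha$, and $\mu$ is continuous.*

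1. *Two parameters with the same observed law have the same $\lambda$ and the same $v$ on $\Sigma$.*
2. *If $\pi_0,\pi_1$ are bounded away from one and $z\notin\Sigma$, another parameter has the same observed law and a different value of $\lambda(z)$.*
3. *If $\beta_2<\alpha_2$, the functions $\mu$ with $\Sigma=A$ form a residual subset of $\mathcal H^\beta$.*

If $v$ is known not to depend on time, one singular time for each $x$ thus identifies $\lambda$ everywhere, by (3). In general, identification is enough for consistency.

**Corollary 1.** *Assume (A1), (A2) and $\Sigma=A$. Let $(\tilde\lambda,\tilde v)$ minimize $\|\Pi_{(i_*,i_*)}\hat S_0-\lambda'-v'\,\Pi_{(i_*,i_*)}\hat B_0\|$ over $\lambda',v'\in\mathcal H^\alpha(L)$. Then $\|\tilde\lambda-\lambda\|_\infty+\|\tilde v-v\|_\infty\to0$ in probability.*

**3.2. Risk bound.** Write $a_\alpha(m)=2^{-m_1\alpha_1}+2^{-m_2\alpha_2}$. With $I$ ranging over the dyadic intervals of length $2^{-j}$, define
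$$\varepsilon_+=\sup_{x,I}d_q(b(x,\cdot),I),\qquad\varepsilon_-^2=\inf_{x,I}\frac1{|I|}\int_Ig_0^2(x,y)\,dy .$$
We always have $\varepsilon_-\le\varepsilon_+$.

**Theorem 2.** *Under (A1) and (A2), there are constants $\kappa,C>0$, depending only on $L$, $q$ and the regularities, with the following property. If $j\ge m_2$, $\varepsilon_->0$ and*
$$\varepsilon_+\big(2^{-k\beta_1}+\varepsilon_+2^{m_2-j}\big)\le\kappa\,\varepsilon_-^2,\tag{7}$$
*then*
$$\mathbb E\|\hat v-v\|^2\le\frac C{\varepsilon_-^4}\Big[\varepsilon_+^4a_\gamma^2(m)+\varepsilon_+^22^{-2j\alpha_2}+\Big(\frac{D_m}n+\eta^2\Big)\Big(\varepsilon_+^2+\frac{2^{k+J}}n+\eta^2\Big)\Big],\tag{8}$$
$$\mathbb E\|\hat\lambda-\lambda\|^2\le C\Big[a_\alpha^2(m')+\frac{D_{m'}}n+\eta^2+\mathbb E\|\hat v-v\|^2\Big].\tag{9}$$

**Remark 1.** This bound does not use (A3). It needs oscillations at a single scale, so it also applies to a smooth censoring hazard with a short-period component.

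**3.3. Main Theorem: the minimax rate.** The discretization error is negligible under

- **(A4)** $\beta_1\ge1/2$ in Model I, and $\beta_1,\beta_2\ge1$ in Model II.

**Theorem 3.** *Consider either model, with $\Delta_n$ defined by (5).*

1. *Assume (A4). Use (6) with $\Delta=\Delta_n$ and a large enough constant $j_0$. Then, for $n$ large enough,*
$$\sup_{\mathcal C}\mathbb E\big(\|\hat\lambda-\lambda\|^2+\|\hat v-v\|^2\big)\le C\Delta_n^2 .$$
2. *Let $L$ be large enough and $c_0$ small enough, depending on the regularities. With or without (A4), there is $c>0$ such that, for $n$ large enough,*
$$\inf_{\check\lambda}\sup_{\mathcal C}\mathbb E\|\check\lambda-\lambda\|^2\ge c\,\Delta_n^2 ,$$
*where the infimum is over all estimators.*

The minimax MISE is therefore of order $n^{-2/e_1}+n^{-2/e_2}+n^{-2/e_3}$. The first term is the complete-indicator rate. The second is the cost of learning the mechanism. The third exceeds the second when $\rho/\bar\beta>1+1/\bar\gamma$. In that regime the instrument $\hat g$ is mostly noise, and the estimator is still optimal.

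Both $e_2$ and $e_3$ increase with $\beta_2$, so rougher censoring helps, in contrast with (1). For example, take Model I with $\alpha=(1,3)$, $\beta=(1,3/4)$ and $\gamma=(3,3)$. Under MAR, (1) gives $n^{-6/13}$. Without MAR, Theorem 3 gives the complete-indicator rate $n^{-3/5}$. This holds even if $\pi_1\equiv0$, when no failure is ever recorded as such.

**Remark 2.** In Model II, MAR means $v=\lambda$. Let $M_n\to\infty$ and reject MAR when $\|\hat v-\hat\lambda\|>M_n\Delta_n$. Under (A4), Theorem 3 and Markov's inequality show that the level tends to zero uniformly on $\mathcal C$. The power tends to one uniformly over the alternatives in $\mathcal C$ with $\|\pi_1/\pi_0-1\|\ge2LM_n\Delta_n$.

**3.4. Adaptation.**

**Theorem 4.** *Assume (A4), and let $(\alpha,\gamma,\beta_1)$ be any point of the path of Section 2.4. Then there is a constant $C$ such that*
$$\sup_{\mathcal C}\mathbb P\big(\|\hat\lambda_{\hat u}-\lambda\|>C\Delta_n\log n\big)\longrightarrow0 .$$

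**Remark 3.** The smoothness of $\lambda$ and $v$ is a substantive assumption, which replaces MAR. If (A4) fails, Section 4.5 still gives a polynomial rate, but we do not determine the optimal one. We also do not address adaptation between non-nested values of $(\alpha,\gamma)$.

## 4. Proofs

**4.1. Preliminary tools.** Constants $c,C$ may change from line to line. They do not depend on $n$ or on the resolution indices.

Hölder spaces are algebras, and on $[0,1]$ (Hörmander, 1976, Appendix A)
$$\|fh\|_{(a)}\le C\big(\|f\|_\infty\|h\|_{(a)}+\|f\|_{(a)}\|h\|_\infty\big),\qquad\|1/f\|_{(a)}\le C\|f\|_{(a)}\ \text{ if }1/L\le f\le L.\tag{10}$$
In particular, $s,b\in\mathcal H^\beta(C)$ under (A1) and (A2).

The univariate piecewise polynomial projectors are uniformly bounded on $\mathbb L^1$ and $\mathbb L^\infty$. By Taylor's formula in each variable, a function of $\mathcal H^\alpha(L)$ is uniformly within $Ca_\alpha(m)$ of its projection at resolution $m$.

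The following lemma is proved in Section 4.4.

**Lemma 1.** *Assume (A1) and (A2), and let $(F,\hat F)$ be $(s,\hat S_i)$ or $(b,\hat B_i)$. For every bounded deterministic $\phi$,*
$$\mathbb E\big(\hat F(\phi)-\langle\phi,F\rangle\big)^2\le C\big(\|\phi\|^2/n+\eta^2\|\phi\|_1^2\big).$$

The kernel of $\Pi_m$ at a point $z$ has squared $\mathbb L^2$ norm at most $CD_m$ and $\mathbb L^1$ norm at most $C$. Hence
$$\mathbb E\big(\Pi_m\hat F(z)-\Pi_mF(z)\big)^2\le C(D_m/n+\eta^2).\tag{11}$$

**4.2. Proof of Theorem 1 and Corollary 1.** The continuous functions $s$ and $b$ are determined by the observed law. Suppose that $s=\lambda'+v'b$ with $\lambda',v'\in\mathcal H^\alpha$. On the open set $\{v'\ne v\}$, identity (3) gives
$$\mu=v\,\frac{\lambda-\lambda'}{v'-v},$$
which is locally of class $\mathcal H^\alpha$. This set therefore does not meet $\Sigma$. So $v'=v$ on $\Sigma$, and then $\lambda'=\lambda$ there.

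Now let $z\notin\Sigma$. Take a small $C^\infty$ function $t$ with $t(z)\ne0$, supported in a neighbourhood of $z$ where $\mu$ is of class $\mathcal H^\alpha$. On $A$, set
$$\lambda'=\lambda-t\mu,\qquad\mu'=(1+t)\mu,\qquad\pi_0'=\frac{\pi_0}{1+t},\qquad\pi_1'=\frac{\pi_1\lambda}{\lambda'} .$$
Then $v'=(1+t)v$ in both models, so this parameter is admissible. It leaves (2) unchanged, and $\lambda'(z)\ne\lambda(z)$.

For the third assertion, fix a rational rectangle and an integer $N$. The functions whose $\mathcal H^\alpha$ norm on the rectangle is at most $N$ form a closed subset of $\mathcal H^\beta$. Its interior is empty, since one leaves it by adding any nonzero multiple of $|y-y_0|^\nu$, with $y_0$ an interior time and $\nu\in(\beta_2,\alpha_2)$ not an integer. The countable union of these sets is $\{\mu:\Sigma\ne A\}$.

For the corollary, (11) shows that the two projection estimators converge in $\mathbb L^2$ to $s$ and $b$. The criterion thus converges in probability to $\|s-\lambda'-v'b\|$, uniformly on $\mathcal H^\alpha(L)^2$. This set is compact for the supremum norm. The limit is continuous and, by the first paragraph, vanishes only at $(\lambda,v)$. Consistency follows. □

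**4.3. Proof of Theorem 2.** In proving (8) we may assume $2^{-j\alpha_2}\le\varepsilon_+$, since otherwise (8) follows from $|\hat v-v|\le L$.

Fix a rectangle $U$ and write $D=D_m$. Let $v_m=p^\top\theta$ be the projection of $v$ on $S_m$, restricted to $U$, and set
$$\Theta=D\int g\,b\,pp^\top,\qquad\Xi=D\int g\,s\,p .$$
For each $x$ and each dyadic $I$ of length $2^{-j}$, choose polynomials $T_\lambda,T_v,T_b$ in $y$, of degree at most $q$, such that on $I$
$$|\lambda-T_\lambda|+|v-T_v|\le C2^{-j\alpha_2},\qquad|b-T_b|\le\varepsilon_+ .$$
The operator $H=\Pi^y_J-\Pi^y_j$ acts on each $I$ as an orthogonal projector, and it annihilates polynomials of degree at most $3q$. Hence $|g_0|+|g|\le C\varepsilon_+$, and both $g_0(x,\cdot)$ and $g(x,\cdot)$ are orthogonal on $I$ to these polynomials. Moreover,
$$\|g-g_0\|_\infty=\|H(\Pi_k^xb-b)\|_\infty\le C2^{-k\beta_1}.\tag{12}$$

*Positivity.* Let $P=w^\top p$ with $|w|=1$, and let $\{x\}\times I\subset U$. On $I$, the function $P^2(x,\cdot)$ differs from its mean $\overline{P^2}$ by at most $C2^{m_2-j}$. Using (12) and $\int_Ig_0(b-T_b)=\int_Ig_0^2$, we get
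$$\int_IP^2g\,b=\int_IP^2g\,(b-T_b)\ge\overline{P^2}\int_Ig_0^2-C|I|\,\varepsilon_+\big(2^{-k\beta_1}+\varepsilon_+2^{m_2-j}\big).$$
Sum over $I$, integrate in $x$, and recall that $D\int P^2=1$. For $\kappa$ small enough, (7) yields
$$w^\top\Theta w\ge\varepsilon_-^2/2.\tag{13}$$

*Bias.* By (3), $\Xi-\Theta\theta=D\int gp\,[\lambda+(v-v_m)b]$. The bracket equals
$$\{T_\lambda+(T_v-v_m)T_b\}+(\lambda-T_\lambda)+(v-T_v)T_b+(v-v_m)(b-T_b).$$
The term in braces, multiplied by $p$, has degree at most $3q$ in $y$ and contributes nothing. Therefore
$$|\Xi-\Theta\theta|\le C\varepsilon_+\big(2^{-j\alpha_2}+\varepsilon_+a_\gamma(m)\big).\tag{14}$$

*Stochastic error.* Let $(F,\hat F)=(b,\hat B_2)$ with $P$ an entry of $pp^\top$, or $(F,\hat F)=(s,\hat S_2)$ with $P$ an entry of $p$. With $\phi=\Pi_k^xH(PF)$, we have
$$\hat F(\hat gP)-\langle gP,F\rangle=\big[\hat F(\hat gP)-\langle\hat gP,F\rangle\big]+\big[\hat B_1(\phi)-\langle\phi,b\rangle\big].$$
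For the first bracket, apply Lemma 1 conditionally on $\hat g$. Then use $\|\hat gP\|_1^2\le\|\hat gP\|^2/D$ and (11). Its second moment is at most $CV/D^2$, where
$$V=(D/n+\eta^2)\big(\varepsilon_+^2+2^{k+J}/n+\eta^2\big).$$
For the second bracket, note that on each $I$ the function $PF$ is within $C\varepsilon_+$ of a polynomial of degree at most $3q$, namely $PT_b$ or $P(T_\lambda+T_vT_b)$. So $H(PF)$ is bounded by $C\varepsilon_+$, and it is supported in $U$. It follows that $\|\phi\|^2\le C\varepsilon_+^2/D$ and $\|\phi\|_1\le C\varepsilon_+/D$, and Lemma 1 again gives $CV/D^2$. Thus
$$\mathbb E\|\hat\Theta-\Theta\|_{\rm op}^2+\mathbb E|\hat\Xi-\Xi|^2\le CV.\tag{15}$$

*Conclusion.* The event $\Omega=\{\|\hat\Theta-\Theta\|_{\rm op}\le\varepsilon_-^2/4\}$ satisfies $\mathbb P(\Omega^c)\le CV/\varepsilon_-^4$. On $\Omega$, by (13) and $|\theta|\le L$,
$$|\hat\Theta^{-1}\hat\Xi-\theta|\le4\varepsilon_-^{-2}\big(|\hat\Xi-\Xi|+|\Xi-\Theta\theta|+L\|\hat\Theta-\Theta\|_{\rm op}\big).$$
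Truncation does not increase the distance to $v$, and $|\hat v-v|\le L$ on $\Omega^c$. Combining (14), (15) and $|v-v_m|\le Ca_\gamma(m)$, we obtain (8).

Finally, let $(\varphi_\nu)$ be the orthonormal Legendre basis of $S_{m'}$, for which $\|\varphi_\nu\|_1^2\le1/D_{m'}$. The coefficients of (4) are $\hat S_3(\varphi_\nu)-\hat B_3(\hat v\varphi_\nu)$. Apply Lemma 1 conditionally on $\hat v$. The mean squared distance between $\hat\lambda$ and the projection of $s-\hat vb=\lambda+(v-\hat v)b$ is at most $C(D_{m'}/n+\eta^2)$. This gives (9). □

**4.4. Proof of Lemma 1.** Put $\Phi_G(y)=\int_G\phi(x,y)dx$. In the observed filtration, the process $\mathbf 1(Y_i\le y)$ has intensity $\mathbf 1(Y_i\ge y)s(X_i,y)$. Hence $\hat S(\phi)$ is the sum of a martingale term and of
$$\sum_G\int_0^1\Phi_G(y)\,\bar s_G(y)\,\mathbf 1(R_G(y)>0)\,dy,$$
where $\bar s_G(y)$ is the average of $s(X_i,y)$ over the individuals at risk in $G$.

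The variable $R_G(y)$ is binomial with mean at least $cn|G|$, so $\mathbb E[\mathbf 1(R_G>0)/R_G]\le C/(n|G|)$. The variance of the martingale term is therefore at most
$$C\sum_G\int_0^1\frac{\Phi_G^2}{n|G|}\le\frac{C\|\phi\|^2}n .$$
The probability that some risk set is empty at time one is at most $n\exp(-c\log^2n)\le C\eta^2$. Outside this event, $|\bar s_G(y)-s(x,y)|\le C\eta$ for $x\in G$. On this event, the compensator is still bounded by $C\|\phi\|_1$. This proves the claim for $\hat S$. The same argument applies to $\hat B$ in Model I, because recorded censorings have intensity $\mathbf 1(Y_i\ge y)b(X_i,y)$.

In Model II, condition on all the $(X_i,Y_i,\xi_i)$. The recorded indicators are then independent Bernoulli variables with parameters $1/(1+b(X_i,Y_i))\ge c$. In a square containing $N$ of them, the ratio used by $\hat B$ is
$$\hat b_G=\frac{N+1}{N^1_G+1}-1 .$$
If all parameters equal $w$, its mean is $(1-w)/w-(1-w)^{N+1}/w$. The ratio is decreasing in each indicator. Comparison with the extreme parameters thus shows that its conditional mean is within $C(\eta+\exp(-cN))$ of $b$ throughout $G$.

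Compare $\hat b_G$ with its value at $\mathbb EN_G^1$, and use $\mathbb EN_G^1+1\ge c(N+1)$. The conditional variance is at most
$$C\,\mathbb E\frac{(N_G^1-\mathbb EN_G^1)^2}{(N_G^1+1)^2}\le\frac C{N+1},$$
where Hoeffding's inequality handles the event $N_G^1<\mathbb EN_G^1/2$.

The squares are conditionally independent. Also, $N$ is binomial with mean at least $cn|G|\ge c'\log^2n$, so $\mathbb E(N+1)^{-1}\le C/(n|G|)$ and $\mathbb E\exp(-2cN)\le C\eta^2$. The variances contribute $C\|\phi\|^2/n$, and the biases contribute $C\eta^2\|\phi\|_1^2$. □

**4.5. Proof of the upper bound in Theorem 3.** We first check that roughness is stable under smooth affine changes.

**Lemma 2.** *Let $0<a<a'$. Suppose that $\|f\|_{(a)}\le L$ and $d_{\lfloor a\rfloor}(f,I)\ge c_0|I|^a$ for all $I$. Let $\|u\|_{(a')},\|w\|_{(a')}\le L$ and $u\ge1/L$. For each $N$ there is $c>0$, depending only on $a,a',c_0,L,N$, such that $d_N(uf+w,I)\ge c|I|^a$ for all $I$.*

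*Proof.* We may assume $N\ge\lfloor a\rfloor$ and $a'\le\lfloor a\rfloor+1$. Let $\ell=|I|$, let $P$ attain $d=d_N(uf+w,I)$, and let $T$ be a Taylor polynomial of $uf+w$ with degree at most $\lfloor a\rfloor$ and error at most $C\ell^a$ on $I$.

Then $|P-T|\le C\ell^a$ on $I$. Markov's inequality for polynomials gives $|(P-T)^{(i)}|\le C\ell^{a-i}$ there. So $P$, and hence $\tilde f=(P-w)/u$, has $(a')$-norm on $I$ at most $C\ell^{a-a'}$. Also $|f-\tilde f|\le Ld$ on $I$. Expanding $\tilde f$ on a subinterval of length $\tau\ell$ yields
$$c_0\tau^a\ell^a\le Ld+C\tau^{a'}\ell^a .$$
A small fixed $\tau$ gives the result. □

Apply the lemma to $b=\mu/v$. For each $x$ and each dyadic $I$ of level $j$, we get $\sup_I|b-\Pi^y_jb|\ge c2^{-j\beta_2}$. On the other hand, $|b-\Pi^y_{j+j_1}b|\le C2^{-(j+j_1)\beta_2}$. For a large fixed $j_1$, the supremum of $|(\Pi^y_{j+j_1}-\Pi_j^y)b|$ on $I$ is thus at least $c2^{-j\beta_2}/2$.

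After rescaling $I$, this function lies in a fixed finite dimensional space, so its mean square on $I$ is at least $c2^{-2j\beta_2}$. That mean square can only increase when $j+j_1$ is replaced by a larger $J$. Since $\varepsilon_+\le C2^{-j\beta_2}$, we conclude that
$$\varepsilon_-\asymp\varepsilon_+\asymp2^{-j\beta_2}\qquad\text{whenever }J\ge j+j_1.\tag{16}$$

Now use (6) with $\Delta\to0$. Then $j-m_2\to\infty$ and $2^{-k\beta_1}\le2^{-j_0\beta_1}2^{-j\beta_2}$, so (7) holds for $j_0$ and $n$ large. Furthermore,
$$\varepsilon_\pm\asymp\Delta^\rho,\qquad D_m\asymp\Delta^{-2/\bar\gamma},\qquad D_{m'}\asymp\Delta^{-2/\bar\alpha},\qquad2^{k+J}\asymp4^{j_0}\Delta^{-2\rho/\bar\beta},$$
and $a_\gamma(m)+a_\alpha(m')+2^{-j\alpha_2}/\varepsilon_+\le C\Delta$.

Under (A4), $\eta^2\le\log^2n/n$. If $\Delta\le\exp(-\sqrt{\log n})$, the three dimensions above exceed $\log^2n$ for large $n$, and the terms in $\eta$ are absorbed. Theorem 2 then bounds both risks by
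$$C\Delta^2\Big(1+\frac1{n\Delta^{e_1}}+\frac1{n\Delta^{e_2}}+\frac{4^{j_0}}{(n\Delta^{e_3})^2}\Big).\tag{17}$$
Taking $\Delta=\Delta_n$ proves the claim.

Without (A4), $\eta$ is still bounded by a negative power of $n$. The choice $\Delta=n^{-\tau}$ with $\tau$ small then gives the risk bound $Cn^{-2\tau}$ announced in Remark 3. □

**4.6. Proof of the lower bound in Theorem 3.** We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Let laws $\mathbb M_\omega$ and functions $\lambda_\omega$ be indexed by $\omega\in\{0,1\}^D$. Suppose that $\|\lambda_\omega-\lambda_{\omega'}\|^2$ is at least $d$ times the Hamming distance, and that neighbouring laws are within total variation $1/2$. Then every estimator has maximal risk at least $Dd/16$.

We also need the next lemma, proved in Section 4.7. It is a variant of the mixture bound of Robins *et al.* (2009) that allows cells containing many observations.

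**Lemma 3.** *Let $Q$ be a probability and let $R$ range over finitely many disjoint sets. Let $w_R,w_R'$ be supported in $R$, centered under $Q$, and bounded by $\epsilon\le1/2$. Let $\mathbb M$ be the average of $((1+\sum_R\sigma_Rw_R)Q)^{\otimes n}$ over independent uniform signs $\sigma_R$, and define $\mathbb M'$ likewise. Then*
$$\mathrm{KL}(\mathbb M,\mathbb M')\le Cn\,\min\big(1,n\epsilon^2\max_RQ(R)\big)\sum_R\int(w_R-w_R')^2dQ .$$

Throughout the construction, $f_X=1$. After time one, we set $\lambda=\mu=1$ and $\pi_0=\pi_1=1/2$.

*Step 1: rough functions.* Choose $\phi_0,\phi_1\in C_c^\infty(0,1)$, orthonormal and orthogonal to polynomials of degree at most $q$. Extend them periodically. For an integer $M\geq 2$, consider any series $W=\sum_{i\ge0}F_i$ such that, on each $M$-adic interval of length $M^{-i}$,
$$F_i(y)=M^{-i\beta_2}(\theta_0\phi_0+\theta_1\phi_1)(M^iy),\qquad\max(|\theta_0|,|\theta_1|)=1 .$$
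The coefficients may depend on the interval. We have $\|F_i^{(N)}\|_\infty\le C_NM^{i(N-\beta_2)}$, with $C_N$ independent of $M$. Since $\beta_2$ is not an integer, splitting the series at $M^{-i}\asymp|y-y'|$ gives $\|W\|_{(\beta_2)}\le C(M)$.

On an interval $I$ of level $i$, pick $d$ with $|\theta_d|=1$ and average $W(y)\phi_d(M^iy)$ over $I$. Level $i$ contributes $\pm M^{-i\beta_2}$. A level $i'>i$ contributes at most $CM^{-i'\beta_2}$. By Taylor's formula, a level $i'<i$ contributes at most $CM^{-i\beta_2}M^{-(i-i')(q+1-\beta_2)}$.

Fix $M$ so large that the other levels add up to at most $M^{-i\beta_2}/2$. Then $d_q(W,I)\ge|I|^{\beta_2}/2$. Every interval contains an $M$-adic interval of relative length at least $1/(2M)$, so
$$d_q(W,I)\ge c|I|^{\beta_2}\quad\text{for all }I\subset[0,1].\tag{18}$$

*Step 2: the exponent $e_1$.* Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$ with $\int\varphi(x,y)dy=0$ for all $x$, and let $\varphi_U$ be its copy rescaled to a rectangle $U$. With $\Delta=n^{-1/e_1}$, partition $A$ into rectangles with sides $1/\lceil\Delta^{-1/\alpha_i}\rceil$. For a small $\tau$ and a fixed $W$, set
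$$\mu=1+\tau W,\qquad\lambda_\omega=1+\tau\Delta\sum_U\omega_U\varphi_U,\qquad\pi_0=\frac12,\qquad\pi_1=\frac1{2\lambda_\omega}.$$
Here $v$ is constant in both models, and these parameters belong to $\mathcal C$. The densities (2) are bounded below. Changing $\omega_U$ changes them only on $U$, by at most $C\tau\Delta$. The divergence between neighbouring samples is thus at most $C\tau^2n\Delta^{e_1}=C\tau^2$. Assouad's lemma gives the lower bound $cn^{-2/e_1}$.

*Step 3: a family for $e_2$ and $e_3$.* Now let $\Delta=n^{-1/\max(e_2,e_3)}$. Choose $\ell=M^{-j}$ with $\ell^{\alpha_2-\beta_2}\asymp\Delta$, and put $\varepsilon=\ell^{\beta_2}\asymp\Delta^\rho$ and $\ell_1=\varepsilon^{1/\beta_1}$. Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$.

For an integer $k$ and an $M$-adic interval $I$ of length $\ell$, consider the cell $R=\big(((k-1)\ell_1,(k+1)\ell_1)\cap[0,1]\big)\times I$ and the function
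$$\psi_R(x,y)=\tau\,\chi(x/\ell_1-k)\,\mathbf 1_I(y)\sum_{i\ge j}M^{-i\beta_2}\phi_{k\bmod2}(M^iy).$$
Both $\psi_R$ and $\Psi_R(x,y)=\int_0^y\psi_R(x,u)du$ are supported in $R$ and bounded by $C\varepsilon$. Given signs $\sigma_R$, define the conditional density and survival function of $Y$ on $A$ by
$$f_\sigma=\bar f+\sum_R\sigma_R\psi_R,\qquad r_\sigma=\bar r-\sum_R\sigma_R\Psi_R,$$
where
$$\bar f(y)=2\exp(-2y)+\tau\sum_{i<j}M^{-i\beta_2}\phi_0(M^iy),\qquad\bar r(y)=1-\int_0^y\bar f .$$
Let $\bar s=\bar f/\bar r$. Fix $\tau$ so small that $\bar r$ and $r_\sigma$ are bounded below, and that $\bar s$ and $f_\sigma/r_\sigma$ are within $1/10$ of $2$.

Partition $A$ into rectangles $U$ with sides $1/\lceil\Delta^{-1/\gamma_i}\rceil$. For $\tau'\le1$, put $t_\omega=\tau'\Delta\sum_U\omega_U\varphi_U$ and
$$\lambda_\omega=1-t_\omega(\bar s-1),\qquad\mu=\frac{f_\sigma}{r_\sigma}-\lambda_\omega,\qquad\pi_0=\frac1{2(1+t_\omega)},\qquad\pi_1=\frac1{2\lambda_\omega}.$$

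We check that these parameters belong to $\mathcal C$ for large $n$. Assumption (A1) is clear. The function $v$ equals $2(1+t_\omega)$ in Model I and $1+t_\omega$ in Model II, so it is bounded in $\mathcal H^\gamma$. By (10),
$$\|\bar s\|_{(\alpha_2)}\le C\sum_{i\le j}M^{i(\alpha_2-\beta_2)}\le C/\Delta .$$
Since $\|t_\omega\|_\infty\le C\Delta$ and $\gamma\ge\alpha$, a second use of (10) shows that $\lambda_\omega$ is bounded in $\mathcal H^\alpha$.

For each $x$, at most one even and one odd $k$ have $\chi(x/\ell_1-k)\neq0$, and one of these values equals one. Hence $f_\sigma(x,y)=2\exp(-2y)+\tau W(y)$ for a series $W$ as in Step 1. In the covariate direction, $\psi_R$ has amplitude $O(\ell_1^{\beta_1})$ and scale $\ell_1$. So $f_\sigma$, $r_\sigma$ and $\mu$ are bounded in $\mathcal H^\beta$. Finally, $\|r_\sigma(x,\cdot)\|_{(\beta_2+1)}\le C$. Assumption (A3) follows from (18) and Lemma 2 with $a'=\min(\alpha_2,\beta_2+1)$.

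*Step 4: comparison of the laws.* The construction gives the exact cancellation
$$\bar f-\lambda_\omega\bar r=(1+t_\omega)(\bar f-\bar r).$$
The densities of recorded failures and recorded censorings are therefore
$$\frac{r_\sigma}2\qquad\text{and}\qquad\frac{\bar f-\bar r}2+\sum_R\sigma_R\frac{\psi_R+\lambda_\omega\Psi_R}{2(1+t_\omega)},$$
and the three densities (2) add up to $f_\sigma$. The law on $\{Y>1\}$ is fixed, because $r_\sigma(x,1)=\exp(-2)$.

One observation thus has density $\bar p+\sum_R\sigma_Ru_{R,\omega}$, where $\bar p$ does not depend on $\omega$ and is bounded above and below on $A$ for each label. Each $u_{R,\omega}$ is supported over $R$ and bounded by $C\varepsilon$. It integrates to zero, since its sum over the three labels is $\psi_R$. If $\omega,\omega'$ differ only at $U$, then
$$|u_{R,\omega}-u_{R,\omega'}|\le C\tau'\Delta\varepsilon\,\mathbf 1_{R\cap U}.$$

Let $\mathbb M_\omega$ be the law of the sample averaged over uniform signs. Pass from $\mathbb M_\omega$ to $\mathbb M_{\omega'}$ in two stages, replacing $u_{R,\omega}$ by $u_{R,\omega'}$ first for even $k$ and then for odd $k$. At each stage, condition on the signs of the other parity and include their terms in $Q$. The cells being modified are disjoint and satisfy $Q(R)\le C\ell_1\ell=C\varepsilon^{2/\bar\beta}$. By convexity and Lemma 3, the divergence at each stage is at most
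$$C\tau'^2n\Delta^2\varepsilon^2|U|\min\big(1,n\varepsilon^{2+2/\bar\beta}\big)\le C\tau'^2\min\big(n\Delta^{e_2},(n\Delta^{e_3})^2\big)\le C\tau'^2 .$$
For $\tau'$ small, Pinsker's inequality and the triangle inequality put $\mathbb M_\omega$ and $\mathbb M_{\omega'}$ within total variation $1/2$.

The target $\lambda_\omega$ does not depend on $\sigma$. As $\bar s-1\ge1/2$, each coordinate of $\omega$ contributes at least $c\Delta^2|U|$ to the squared distance. Assouad's lemma gives the lower bound $c\Delta^2$. Together with Step 2, this proves the theorem. □

**4.7. Proof of Lemma 3.** The allocation of the observations to the cells has the same law under both mixtures and is independent of the signs. Given the allocation, the cells are independent.

Consider a cell with $N$ points $Z_1,\dots,Z_N$. Drop the index $R$ from $w_R,w'_R$, and put $d^2=\int(w-w')^2dQ(\cdot|R)$. Convexity and the bound $\mathrm{KL}\le\chi^2$ show that the divergence in this cell is at most $2Nd^2$.

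We improve on this when $(N-1)\epsilon^2\le1$. Given the first $i$ points, the next one has density $1+w\tanh\Lambda_i$ with respect to $Q(\cdot|R)$, where $\Lambda_i=\sum_{l\le i}\operatorname{artanh}w(Z_l)$. Define $\Lambda_i'$ likewise. By the chain rule, the divergence is at most
$$4\sum_{i<N}\big(d^2\,\mathbb E\Lambda_i^2+\epsilon^2\,\mathbb E(\Lambda_i-\Lambda_i')^2\big).$$
We have $\operatorname{artanh}w-\operatorname{artanh}w'=(w-w')(1+O(\epsilon^2))$, and $w-w'$ is centered under $Q(\cdot|R)$. Given the sign, the summands of $\Lambda_i-\Lambda_i'$ are therefore independent, with mean $O(\epsilon d)$ and second moment $O(d^2)$. Hence
$$\mathbb E(\Lambda_i-\Lambda_i')^2\le Cd^2(i+i^2\epsilon^2)\le Cid^2 .$$
The same computation with $w'=0$ gives $\mathbb E\Lambda_i^2\le Ci\epsilon^2$.

For every $N$, the divergence in the cell is thus at most $Cd^2\min(N,N(N-1)\epsilon^2)$. We conclude by summing over the cells, with $\mathbb EN=nQ(R)$ and $\mathbb E[N(N-1)]\le n^2Q(R)^2$. □

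**4.8. Proof of Theorem 4.** Apply (11), (12) and (16) with $(k,j,J)=(i_*,j_*,i_*)$. The norm defining $\hat\beta_2$ equals
$$\|g_0\|+O(2^{-i_*/q})+O_{\mathbb P}(n^{-1/4}),\qquad\text{where }\|g_0\|\asymp2^{-j_*\beta_2}\ge2^{-i_*/(2q)} .$$
Both errors are negligible. Hence $|\hat\beta_2-\beta_2|\le C/\log n$ with probability tending to one, uniformly on $\mathcal C$. We condition on subsample $0$ and work on this event.

Let $u_*$ be the largest grid point not exceeding the true position on the path. For large $n$ it is retained, and $\Delta(u_*)\asymp\Delta_n$, because the exponents in (5) are locally Lipschitz.

Consider a retained $u\le u_*$. The inequality $e_3\ge1/(2(\alpha_2-\beta_2))$, applied to the working regularities, shows that the index $j$ in (6) is at most $2\log_2n+1$. So $2^{-j\hat\beta_2}\asymp2^{-j\beta_2}$. All the other true regularities are at least the working ones, and $j-m_2\ge c\sqrt{\log n}-1$. The derivation of (17) therefore applies with the working exponents, uniformly in $u$, and gives
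$$\mathbb E\|\hat\lambda_u-\lambda\|^2\le C4^{j_0}\Delta(u)^2 .$$

By Markov's inequality and a union bound, $\|\hat\lambda_u-\lambda\|\le\Delta(u)\log n$ for all these $u$, except with probability at most $C4^{j_0}/\log n\to0$. Since $\Delta(u)$ is nonincreasing, we then have $\hat u\ge u_*$, and
$$\|\hat\lambda_{\hat u}-\lambda\|\le\|\hat\lambda_{\hat u}-\hat\lambda_{u_*}\|+\|\hat\lambda_{u_*}-\lambda\|\le3\Delta(u_*)\log n.\qquad\square$$
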